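\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Doubly-robust inference under adaptive re-trimming:\\ minimax rates up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who has trimmed a sample often wants to inspect the estimate and trim again. We determine, up to a factor $\log^3(mn)$, the minimax width of simultaneous confidence intervals for the sample average treatment effects on $m$ adaptively chosen sub-populations. Each may be any set containing at least half of the $n$ units, chosen after seeing the covariates and all earlier intervals, but not individual treatments or outcomes. We assume unconfoundedness, overlap, bounded outcomes, and nuisance models fitted on separate data. We obtain three results. First, if the outcome and propensity models have root mean squared errors at most $r\geq n^{-1/2}$ and $r_e$, then a polynomial-time procedure attains the rate
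\[
n^{-1/2}+rr_e+r\min\{m^{1/4}n^{-1/2},\,n^{-1/3}\}.
\]
Under the usual condition $rr_e\lesssim n^{-1/2}$, polynomially many re-trimmings therefore cost only logarithmic factors once $r\lesssim n^{-1/6}$. Second, no procedure improves on this rate, even if the conditional variances are known exactly. Third, we find the minimax rate when a variance model is available and the errors of the two outcome regressions have a small product. For example, with known propensities, variances and control means, and $m\geq n$, it is $n^{-1/2}+(r^2/n)^{3/7}$.
\end{abstract}

\section{Introduction}

Sample trimming exchanges the average treatment effect for the effect on a sub-population that can be studied more precisely \citep{crump}. A good sub-population is rarely found at the first attempt. It is natural to trim, examine the result, restore some units, remove others, and repeat. \citet{khan} point out that the later steps of such an analysis suffer from selection bias, and that this bias is hard to correct when the trimming rules are modeled flexibly. Their remedy is to fix a short list of rules beforehand and to cover all of them simultaneously.

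In this paper we ask what it costs to dispense with the list. The answer depends on the quality of the nuisance models, and we determine this dependence up to logarithmic factors. Throughout, outcomes are bounded, overlap holds, and the models are fitted on separate data. The analyst learns about treatments and outcomes only through the reported intervals.

\paragraph{Motivation and interpretation}
We adopt the estimand recommended by \citet{khan}, the average of the conditional treatment effects over the sample units that are retained. With this estimand, fresh data are no obvious cure for selection bias. Suppose that early answers reveal a little about which units had unusually large outcomes, and that the analyst retains those units. The new target is the effect on those very units. We must then decide how much of each unit's residual was noise and how much was a real effect that the outcome model missed, and we have one observation per unit with which to do so. This is where the nuisance models enter. An outcome model limits how large the missed effect can be, and a variance model says how large the noise should be.

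\paragraph{Inference after re-trimming}
Let $r$ and $r_e$ bound the errors of the outcome and propensity models. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, up to logarithms, $m$ adaptive re-trimmings add
\[
r\min\{m^{1/4}n^{-1/2},\,n^{-1/3}\}
\]
to the familiar doubly-robust error $n^{-1/2}+rr_e$. Without a useful outcome model, the price of adaptivity is polynomial. If $r\lesssim n^{-1/6}$, it is logarithmic in $m$ and $n$, with no restriction on the complexity of the sub-populations. The exponent $1/6$ is sharp. In particular, the fourth-root rates that \citet{khan} use to justify one trimming are enough to support polynomially many, at a logarithmic cost in width.

\paragraph{The role of conditional variances}
One might expect that knowing the noise variance would let us separate noise from signal. For treatment effects this is false: our lower bound holds when both conditional variances are known. The obstacle is the product of the errors of the two outcome regressions, which involves both potential outcomes. When that product is small, as it is when the control mean is known, a variance model does help. Theorem~\ref{thm:het} gives the minimax rate in this case. It features a second product condition, between the errors of the mean and variance models, and a term of order $(r^2/n)^{3/7}$ that remains for large $m$ even when the variances are exact.

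These results concern rates. Our constants and logarithmic factors are large, and we do not claim that the procedure is competitive at ordinary sample sizes.

\subsection{Related work}

The closest work on trimming is \citet{khan}. \citet{armstrong} give confidence bands along a pre-specified family of trimming thresholds. \citet{cheng} let an analyst shrink a subgroup interactively and test it, using the discarded data to guide the search. Our sub-populations need not be nested, and every one of them receives an interval. We describe nuisance models only through their errors, as in the structure-agnostic framework of \citet{balakrishnan} and \citet{jin}, where the term $rr_e$ is shown to be unavoidable for a single estimand.

Adaptive data analysis studies adaptively chosen queries about the population from which a hidden i.i.d.\ sample was drawn \citep{dwork,steinke}. Differential privacy gives errors of order $m^{1/4}n^{-1/2}$, or $n^{-1/3}$ on a domain of polynomial size, up to logarithms \citep{hardt,bassily}. \citet{nissim} and \citet{lyu} prove matching lower bounds for procedures that must be accurate for both the sample and the population. These are the nearest precedents for the case $r=1$ of Theorem~\ref{thm:lower}. \citet{gribelyuk} take up the optimal rate when only population accuracy is required. In our problem the analyst can name individual units, each unit has its own unknown law, and the rate is governed by nuisance errors. We are not aware of earlier results that give this dependence.

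Several of our tools are borrowed. Correcting a public predictor only when a noisy check fails is the scheme of \citet{hardt}. We use it with the $p$-norm updates of \citet{grove}, and charge only for failed checks, in the spirit of \citet{cohen}. Our analysis draws on the monitor argument of \citet{bassily}, the posterior viewpoint of \citet{jung}, and Kullback--Leibler stability as in \citet{feldman}. Making randomized copies of one observation is related to randomized selective inference and data fission \citep{tian,leiner}, although our copies are dependent and need no parametric model. Our lower bounds combine Hadamard reconstruction \citep{yekhanin} with a score form of the fingerprinting argument \citep{cai}. The idea of composing these two kinds of attack is due to \citet{bun}.

\section{Model and notation}

We condition on the covariates $X_1,\ldots,X_n$ and on the separate data used to fit the nuisance models. The triples $(Y_i(0),Y_i(1),Z_i)$ are then independent across units, each with its own law. The treatment $Z_i\in\{0,1\}$ is independent of the potential outcomes, and the data are $W_i=(Z_i,Y_i)$ with $Y_i=Y_i(Z_i)$. Let $e_i=\pr(Z_i=1)$, and let $\mu_{zi}$ and $\sigma_{zi}^2$ be the mean and variance of $Y_i(z)$. The fitted values $\hat e_i$, $\hat\mu_{zi}$ and $\hat\sigma^2_{zi}$ are fixed numbers. We call the laws and the fitted values together an \emph{instance}. All instances satisfy the following assumption, for a fixed $\eta\in(0,1/4]$.

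\begin{assumption}\label{ass:bounded}
For all $i$ and $z$, we have $Y_i(z),\hat\mu_{zi}\in[-1,1]$, $\hat\sigma_{zi}^2\in[0,1]$, and $e_i,\hat e_i\in[\eta,1-\eta]$.
\end{assumption}

For a nonempty set $A$ of $n_A$ units, the estimand is
\[
\tau_A=\frac1{n_A}\sum_{i\in A}\tau_i,\qquad \tau_i=\mu_{1i}-\mu_{0i}.
\]
A \emph{procedure} holds the data and the fitted values. In each round $t=1,\ldots,m$, an \emph{analyst} names a set $A_t$ and the procedure returns an estimate $\hat\tau_t$. Both may randomize. The analyst's strategy may depend on the instance in any way, but it has access to $W=(W_1,\ldots,W_n)$ only through the earlier answers.

Fix $\alpha\in(0,1/4]$. The minimax half-width $H^*(\mathcal P)$ of a class of instances $\mathcal P$ is the infimum of those $H$ for which some procedure satisfies
\begin{equation}\label{eq:cover}
\pr\Big(\max_{t\leq m}|\hat\tau_t-\tau_{A_t}|\leq H\Big)\geq1-\alpha
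\end{equation}
for every instance in $\mathcal P$ and every analyst whose sets have $n_{A_t}\geq n/2$.

For $u,v\in\mathbb R^n$ we write $\ip uv=n^{-1}\sum_iu_iv_i$ and $\|u\|_p=(n^{-1}\sum_i|u_i|^p)^{1/p}$. Products and powers of vectors are taken entrywise. For a random variable $X$, we write $\|X\|_{L^2}=(EX^2)^{1/2}$. The map $\clip$ is projection onto $[-1,1]$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute positive constants. We take $n\geq2$ and set
\[
L=\lceil20\log(mn)\rceil,\qquad K=2L,\qquad \epsilon=1/(4K).
\]

\section{Re-trimming methods}

The doubly-robust score of a unit is its fitted effect plus a weighted residual. The fitted effect is known, so only the residual needs attention. We rescale it to lie in $[-1,1]$:
\begin{equation}\label{eq:R}
R_i=\frac\eta2\left\{\frac{Z_i(Y_i-\hat\mu_{1i})}{\hat e_i}-\frac{(1-Z_i)(Y_i-\hat\mu_{0i})}{1-\hat e_i}\right\},\qquad g_i=ER_i.
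\end{equation}
Let $q_t$ be the indicator vector of $A_t$. We will construct an estimate $\hat g_t$ of $\ip g{q_t}$ and report
\begin{equation}\label{eq:est}
\hat\tau_t=\frac1{n_{A_t}}\sum_{i\in A_t}(\hat\mu_{1i}-\hat\mu_{0i})+\frac{2n}{\eta n_{A_t}}\hat g_t.
\end{equation}

\subsection{Copies of a residual}

We first turn each residual into $K$ random signs $S_i=(S_i^1,\ldots,S_i^K)$, which we call its copies. Let $Q_i\in[-1,1]$ be a statistic of unit $i$ that serves as an estimate of $g_i^2$. Independently across units, draw $S_i$ from
\begin{equation}\label{eq:copies}
\pr(S_i=x\mid R_i,Q_i)=2^{-K}\Big(1+\epsilon R_i\sum_{\ell}x_\ell+\epsilon^2Q_i\sum_{\ell<\ell',\ \ell'>L}x_\ell x_{\ell'}\Big),\qquad x\in\{-1,1\}^K.
\end{equation}
The bracket lies in $[1/2,3/2]$ and averages to one, so this is a probability distribution. Each $S_i^\ell/\epsilon$ is unbiased for $g_i$. We consider two choices of $Q_i$.

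\begin{description}
\item[No variance model:] take $Q_i=0$. Two rescaled copies then have covariance $-g_i^2$, which is of second order in the error of the outcome model.
\item[Heteroscedasticity modeled:] take
\begin{equation}\label{eq:Q}
Q_i=\frac{\eta^2}4\left[\frac{Z_i\{(Y_i-\hat\mu_{1i})^2-\hat\sigma_{1i}^2\}}{\hat e_i}+\frac{(1-Z_i)\{(Y_i-\hat\mu_{0i})^2-\hat\sigma_{0i}^2\}}{1-\hat e_i}\right].
\end{equation}
The covariance becomes $EQ_i-g_i^2$ for the pairs in the last sum of \eqref{eq:copies}. Pairs among the first $L$ copies are deliberately left out of that sum, so that the most heavily used copies reveal nothing about $Q_i$ beyond what they reveal about $R_i$.
\end{description}

\subsection{Answering a query}

Write $S^\ell=(S_1^\ell,\ldots,S_n^\ell)$ and $S^0=0$. Algorithm~\ref{alg} passes a query through $K$ levels. Level $\ell$ predicts $\ip{S^\ell}q$ by adding a learned correction to the answer of level $\ell-1$. It checks this prediction against $S^\ell$ with noise, and updates the correction only if the check fails. Corrections have the form $\phi(u)=u^{K-1}/\|u\|_K^{K-2}$, with $\phi(0)=0$. When $m$ is small, the first level can skip learning and answer directly.

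\begin{algorithm}[t]
\caption{Adaptive re-trimming}\label{alg}
\textbf{Input:} pairs $(R_i,Q_i)$, number of rounds $m$, tolerance $\theta$, and a mode (learning or direct)\\
\textbf{Output:} an estimate $\hat g_t$ for each query $q_t\in[-1,1]^n$
\begin{algorithmic}[1]
\STATE Draw the copies from \eqref{eq:copies}, and set $u^1=\cdots=u^K=0\in\mathbb R^n$
\FOR{$t=1,\ldots,m$}
\STATE Receive $q=q_t$ and set $a_0=0$
\FOR{$\ell=1,\ldots,K$}
\IF{$\ell=1$ and the mode is direct}
\STATE Draw $a_1\sim N(\ip{S^1}q,\theta^2/L^2)$
\ELSE
\REPEAT
\STATE Set $a_\ell=a_{\ell-1}+\ip{\phi(u^\ell)}q$ and $x=\ip{S^\ell}q-a_\ell$
\STATE Draw $b\in\{-1,0,1\}$ with probability proportional to $\exp\{L(bx/\theta-4\ell|b|)\}$
\STATE Replace $u^\ell$ by $u^\ell+b\theta q/K$
\UNTIL{$b=0$}
\ENDIF
\ENDFOR
\STATE Report $\hat g_t=\clip(a_K/\epsilon)$
\ENDFOR
\end{algorithmic}
If $\theta>1$, or as soon as some level has drawn $b\neq0$ a total of $n$ times, halt and report $0$ from then on.
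\end{algorithm}

The algorithm makes at most $K(m+n)$ draws, each requiring a constant number of passes over the units. The following guarantee, proved in Appendix~\ref{app:prop}, is the source of all our upper bounds.

\begin{proposition}\label{prop}
Let $(R_i,Q_i)\in[-1,1]^2$ be independent pairs with means $(g_i,h_i)$. Suppose that $\|g\|_2\leq r\leq1$, $\|h-g^2\|_1\leq D\leq r^2$, and $\theta\geq6Kn^{-1/2}$. In learning mode put $\rho=r/(n\theta^2)$. In direct mode assume $\sqrt m\leq r/\theta$ and put $\rho=\sqrt m/(n\theta)$. Then, for every analyst,
\begin{equation}\label{eq:prop}
E\max_{t\leq m}|\hat g_t-\ip g{q_t}|\lesssim K^2\theta+D\rho+\frac{r^4\rho^2}{n\theta^2}.
\end{equation}
\end{proposition}

The intuition is as follows. The number $\rho$ measures how much the answers reveal about the first copy of one unit. A standard stability argument would incur a selection bias of order $\rho$. Balancing this against $\theta$ gives $\min\{m^{1/4}n^{-1/2},(r/n)^{1/3}\}$, which is only $n^{-5/12}$ when $r=n^{-1/4}$ and $m$ is large. In our algorithm, the second level needs to learn only the selection bias of the first, so it reveals much less. The third reveals less again, and the last reveals almost nothing. The last copy is then biased only through its dependence on the other copies, and this replaces $\rho$ by the last two terms of \eqref{eq:prop}.

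\section{Inference after re-trimming}

We begin with the case in which nothing is assumed about the variance model. Fix $r\in[n^{-1/2},1]$ and $r_e\in[0,1]$. Smaller values of $r$ are uninteresting, since the fitted effects alone then have error $O(n^{-1/2})$ on every set of size at least $n/2$.

\begin{assumption}\label{ass:rates}
We have $\|\hat\mu_z-\mu_z\|_2\leq r$ for $z=0,1$, and $\|\hat e-e\|_2\leq r_e$.
\end{assumption}

Let $\mathcal P(r,r_e)$ be the class of instances satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:rates}, and define
\begin{equation}\label{eq:omega}
\omega=n^{-1/2}+rr_e+r\min\{m^{1/4}n^{-1/2},\,n^{-1/3}\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg} with $Q_i=0$ and $\theta=6Kn^{-1/2}+\omega$, using direct mode if and only if $\sqrt m\leq r/\theta$. For every instance in $\mathcal P(r,r_e)$ and every analyst, the estimates \eqref{eq:est} satisfy
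\[
E\max_{t\leq m}\frac{n_{A_t}}n|\hat\tau_t-\tau_{A_t}|\leq\frac C\eta\,\omega\log^3(mn).
\]
Consequently $H^*\{\mathcal P(r,r_e)\}\leq2C(\alpha\eta)^{-1}\omega\log^3(mn)$.
\end{theorem}

When the outcome model converges at a sixth-root rate, the procedure can be run without knowing $r$ or $r_e$. We state this for the sampling model of \citet{khan}.

\begin{corollary}\label{cor}
Let the units, including their covariates, be i.i.d.\ from $\mathbb P$, with unconfounded treatment. Suppose that the nuisance models are fitted on an independent sample, that Assumption~\ref{ass:bounded} holds, and that for $z=0,1$,
\[
\|\hat\mu_z-\mu_z\|_{L^2(\mathbb P)}=O_P(n^{-1/6}),\qquad
\|\hat\mu_z-\mu_z\|_{L^2(\mathbb P)}\|\hat e-e\|_{L^2(\mathbb P)}=O_P(n^{-1/2}).
\]
Run Algorithm~\ref{alg} in learning mode with $Q_i=0$ and $\theta=6Kn^{-1/2}$. For any sequence $m=m_n$ and any analysts, the intervals
\[
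\hat\tau_t\pm\frac n{n_{A_t}}\cdot\frac{\log^4(mn)}{\sqrt n},\qquad t=1,\ldots,m,
\]
cover all of $\tau_{A_1},\ldots,\tau_{A_m}$ with probability tending to one.
\end{corollary}

The next theorem shows that every term in \eqref{eq:omega} is necessary. It applies to all procedures.

\begin{theorem}\label{thm:lower}
Let $\mathcal P_0$ consist of the instances in $\mathcal P(r,r_e)$ with $\sigma_{zi}^2=\hat\sigma_{zi}^2=1/2$ for all $z$ and $i$. Then $H^*\{\mathcal P(r,r_e)\}\geq H^*(\mathcal P_0)\geq c\,\omega$.
\end{theorem}

Thus, if $r=n^{-\beta}$ with $\beta<1/6$ and $m\geq n^{2/3}$, intervals must be polynomially wider than $n^{-1/2}$. This is so even in a randomized experiment with known, constant variances.

To see why the variances do not help, suppose that the outcome model misses a unit-specific quantity in each arm. If the two quantities are equal, they leave the treatment effect unchanged. If they are opposite, they change it. The observed data cannot distinguish these cases. For a fixed sub-population the distinction averages out, but for one that is correlated with the residuals it does not. The proof shows that any procedure whose early answers are accurate enables the analyst to find such a sub-population.

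\section{Heteroscedasticity-aware re-trimming}

This example suggests controlling the product of the two regression errors together with the error of the variance model. Fix $s\geq0$.

\begin{assumption}\label{ass:var}
We have $\|\hat\sigma_0^2-\sigma_0^2\|_1+\|\hat\sigma_1^2-\sigma_1^2\|_1+\|(\hat\mu_0-\mu_0)(\hat\mu_1-\mu_1)\|_1\leq s$.
\end{assumption}

The last term is small when one arm is modeled well, for instance from a large historical record of untreated units. Let $\mathcal P(r,r_e,s)$ be the class satisfying Assumptions~\ref{ass:bounded}--\ref{ass:var}. Put $\kappa=\min(s,r^2)$ and
\begin{equation}\label{eq:omegahet}
\omega_{\rm het}=n^{-1/2}+rr_e+\min\left\{\Big(\frac{\kappa^2m}{n^2}\Big)^{1/4},\Big(\frac{\kappa r}n\Big)^{1/3}\right\}+\min\left\{\Big(\frac{r^4m}{n^3}\Big)^{1/5},\Big(\frac{r^2}n\Big)^{3/7}\right\}.
\end{equation}

\begin{theorem}\label{thm:het}
For all $m\geq1$, $r\in[n^{-1/2},1]$, $r_e\in[0,1]$ and $s\geq0$,
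\[
c\,\omega_{\rm het}\leq H^*\{\mathcal P(r,r_e,s)\}\leq\frac C{\alpha\eta}\,\omega_{\rm het}\log^3(mn).
\]
The upper bound is attained as in Theorem~\ref{thm:upper}, with $\omega_{\rm het}$ in place of $\omega$, and with $Q_i$ from \eqref{eq:Q} whenever $s+rr_e\leq r^2$. The lower bound holds even if $\hat\mu_0=\mu_0$.
\end{theorem}

For $m\geq n$, the rate $\omega_{\rm het}$ is of order $n^{-1/2}$ exactly when
\[
rr_e\lesssim n^{-1/2},\qquad r\min(s,r^2)\lesssim n^{-1/2},\qquad r\lesssim n^{-1/12}.
\]
The first condition is ordinary double robustness: a good propensity model offsets the confounding bias left by a poor outcome model. The second says that a good variance model offsets the selection bias in the same way. The third limits how far this can go. It arises because a procedure that corrects for selection must use squared residuals, and the analyst can then select on those as well. Table~\ref{tab} lists some special cases.

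\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Also known exactly & Rate & Rate at $r=1$ & Root-$n$ threshold\\
\midrule
Nothing & $n^{-1/2}+rn^{-1/3}$ & $n^{-1/3}$ & $r\lesssim n^{-1/6}$\\
Variances & $n^{-1/2}+rn^{-1/3}$ & $n^{-1/3}$ & $r\lesssim n^{-1/6}$\\
Variances and control means & $n^{-1/2}+(r^2/n)^{3/7}$ & $n^{-3/7}$ & $r\lesssim n^{-1/12}$\\
\bottomrule
\end{tabular}
\caption{Minimax half-widths, up to a factor $\log^3(mn)$, with known propensities and $m\geq n$ rounds.}
\label{tab}
\end{table}

\section{Interpretive issues}

Our coverage is simultaneous, so the analyst may stop at any time and report any of the intervals. The sub-populations may be built from propensities, fitted variances, trees, or inspection of individual covariate records. The guarantee does not cover an analyst who sees the raw treatments or outcomes. It also does not cover cross-fitting, because cross-fitted models would disclose information about those data.

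The lower bounds are worst-case statements. Their analysts know some features of the true law, which a guarantee over all laws and all strategies must allow. Restricted strategies, such as moving along one fixed family of thresholds, can be much cheaper.

Finally, our widths scale with the range of the residuals and not with the efficient variance of the retained set. Some benefit of trimming is nonetheless easy to keep. If the unscaled residual of unit $i$ is bounded by a known $B_i$, we may divide it by $B_i$ and apply Proposition~\ref{prop} to $q_i=B_i\mathbf 1\{i\in A\}/\max_{j\in A}B_j$. The resulting bound on the residual term is proportional to $\max_{j\in A}B_j$, and so falls as extreme units are removed.

\section{Conclusion}

For bounded outcomes and separately fitted nuisance models, we have found the cost of choosing trimmed sub-populations adaptively, up to logarithmic factors. A modest outcome model makes the cost logarithmic. A variance model lowers the requirement further when one arm is modeled well, but not in general. Two questions seem especially worth pursuing.

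\paragraph{Efficient widths}
We do not know the optimal power of the logarithm. Nor do we know whether the intervals can be made proportional to the efficient standard error of each sub-population under moment conditions alone. Both would matter in applications with heavy tails.

\paragraph{Higher moments}
With known control means, knowledge of the variances moves the exponent at $r=1$ from $1/3$ to $3/7$. The remaining obstruction in our lower bound is an unidentified third moment. It is natural to ask whether modeling further moments gives a sequence of exponents tending to $1/2$.

\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2018)]{armstrong} T.~Armstrong and M.~Koles\'ar. A simple adjustment for bandwidth snooping. \emph{Review of Economic Studies}, 2018.
\bibitem[Balakrishnan et~al.(2023)]{balakrishnan} S.~Balakrishnan, E.~Kennedy and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
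\bibitem[Bassily et~al.(2016)]{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem[Bun et~al.(2014)]{bun} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Cai et~al.(2023)]{cai} T.~Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
\bibitem[Cheng et~al.(2025)]{cheng} N.~Cheng, A.~Spector and L.~Janson. Chiseling: powerful and valid subgroup selection via interactive machine learning. arXiv:2509.19490, 2025.
\bibitem[Cohen and Lyu(2023)]{cohen} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem[Crump et~al.(2009)]{crump} R.~Crump, V.~J. Hotz, G.~Imbens and O.~Mitnik. Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 2009.
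\bibitem[Dwork et~al.(2015)]{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem[Dwork and Yekhanin(2008)]{yekhanin} C.~Dwork and S.~Yekhanin. New efficient attacks on statistical disclosure control mechanisms. \emph{CRYPTO}, 2008.
\bibitem[Efron(2011)]{efron} B.~Efron. Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association}, 2011.
\bibitem[Feldman and Steinke(2018)]{feldman} V.~Feldman and T.~Steinke. Calibrating noise to variance in adaptive data analysis. \emph{COLT}, 2018.
\bibitem[Gribelyuk et~al.(2026)]{gribelyuk} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem[Grove et~al.(2001)]{grove} A.~Grove, N.~Littlestone and D.~Schuurmans. General convergence results for linear discriminant updates. \emph{Machine Learning}, 2001.
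\bibitem[Hardt and Rothblum(2010)]{hardt} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem[Jin and Syrgkanis(2024)]{jin} J.~Jin and V.~Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint, 2024.
\bibitem[Jung et~al.(2020)]{jung} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.
\bibitem[Khan and Ugander(2022)]{khan} S.~Khan and J.~Ugander. Doubly-robust and heteroscedasticity-aware sample trimming for causal inference. arXiv:2210.10171, 2022.
\bibitem[Leiner et~al.(2025)]{leiner} J.~Leiner, B.~Duan, L.~Wasserman and A.~Ramdas. Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 2025.
\bibitem[Lyu and Talwar(2024)]{lyu} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
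\bibitem[Nissim et~al.(2018)]{nissim} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. The limits of post-selection generalization. \emph{NeurIPS}, 2018.
\bibitem[Steinke and Ullman(2015)]{steinke} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[Tian and Taylor(2018)]{tian} X.~Tian and J.~Taylor. Selective inference with a randomized response. \emph{Annals of Statistics}, 2018.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

If $\theta>1$, the error is at most $1$ and there is nothing to prove, so assume $\theta\leq1$. By conditioning on the analyst's random seed, we may take the analyst to be deterministic.

Let $\Pi$ be the transcript of all draws made after the copies are generated. It determines every query, every answer, and every value of $a_\ell$ and $u^\ell$. Call a level a \emph{learning level} unless it is level $1$ in direct mode. For a learning level, let $T_\ell$ be its total number of nonzero draws. In direct mode put $T_1=m$. Define
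\[
\Delta=\frac K{n\theta}\leq\frac12,\qquad \rho_\ell=2\Delta(ET_\ell)^{1/2},\qquad\rho_0=0,\qquad M^\ell=E(S^\ell-S^{\ell-1}\mid\Pi).
\]
We need three lemmas. The first bounds $ET_\ell$ in terms of $M^\ell$. The other two bound $M^\ell$ in terms of the numbers $\rho_{\ell'}$.

\begin{lemma}\label{lem:updates}
There is an event $\mathcal G$ with $\pr(\mathcal G^c)\leq12n^{-9}$ on which the algorithm never halts and every round ends with $|a_K-\ip{S^K}{q_t}|\leq(4K+1)\theta$. Moreover, for each learning level,
\begin{equation}\label{eq:updates}
\frac{\theta^2}KET_\ell\leq E\|M^\ell\|_1^2+48n^{-7}.
\end{equation}
\end{lemma}

\begin{proof}
Call a draw at a learning level $\ell$ regular if either $b\neq0$ and $bx\geq(4\ell-1)\theta$, or $b=0$ and $|x|\leq(4\ell+1)\theta$. Call a Gaussian draw regular if it is within $\theta$ of its mean. Given the past, each irregular value of $b$ has probability at most $e^{-L}$, and a Gaussian draw is irregular with probability at most $2e^{-L^2/2}$. Let $\mathcal G$ be the event that all draws are regular. Since $Ke^{-L/2}\leq2$ and $e^{-L/2}\leq(mn)^{-10}$,
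\[
\pr(\mathcal G^c)\leq3K(m+n)e^{-L}\leq12n^{-9}.
\]

On $\mathcal G$, level $\ell-1$ finishes with $|a_{\ell-1}-\ip{S^{\ell-1}}q|\leq(4\ell-3)\theta$. Each nonzero draw at level $\ell$ therefore satisfies
\begin{equation}\label{eq:margin}
b\ip{S^\ell-S^{\ell-1}-\phi(u^\ell)}q=bx+b\big(a_{\ell-1}-\ip{S^{\ell-1}}q\big)\geq2\theta.
\end{equation}
Let $\Phi(u)=\|u\|_K^2/2$, whose gradient with respect to $\ip\cdot\cdot$ is $\phi$. At $u\neq0$, its second derivative in the direction $v$ is at most $(K-1)\|u\|_K^{2-K}\ip{u^{K-2}}{v^2}$. By H\"older's inequality this is at most $(K-1)\|v\|_K^2$. Hence
\[
\Phi(u+v)\leq\Phi(u)+\ip{\phi(u)}v+K\|v\|_K^2/2.
\]
Put $\Psi(u)=\ip u{S^\ell-S^{\ell-1}}-\Phi(u)$. By \eqref{eq:margin}, each update on $\mathcal G$ raises $\Psi(u^\ell)$ by at least $2\theta^2/K-\theta^2/(2K)\geq\theta^2/K$. Writing $u^\ell$ now for the final value, we have on $\mathcal G$
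\[
\theta^2T_\ell/K\leq\Psi(u^\ell)\leq2\|u^\ell\|_K-\|u^\ell\|_K^2/2\leq2.
\]
Thus $T_\ell\leq2K/\theta^2<n$, and the algorithm does not halt.

Off $\mathcal G$ we still have $T_\ell\leq n$ and $\|u^\ell\|_\infty\leq n$, so $\theta^2T_\ell/K-\Psi(u^\ell)\leq4n^2$. Because $u^\ell$ is a function of $\Pi$, taking expectations gives
\[
\frac{\theta^2}KET_\ell\leq E\{\ip{u^\ell}{M^\ell}-\Phi(u^\ell)\}+48n^{-7}.
\]
Finally, $\|u\|_\infty\leq n^{1/K}\|u\|_K\leq\sqrt2\|u\|_K$. So the expression in braces is at most $\sup_{y\geq0}(\sqrt2\,y\|M^\ell\|_1-y^2/2)=\|M^\ell\|_1^2$.
\end{proof}

Given the earlier transcript, a draw at level $\ell$ depends on the copies only through $S^\ell$. The likelihood of the transcript therefore factors as $\prod_\ell\mathcal L_\ell(\Pi,S^\ell)$, with positive factors. Let $\mathcal L_{\ell i}^\pm$ be the value of $\mathcal L_\ell(\Pi,S^\ell)$ when $S_i^\ell$ is set to $\pm1$, and define
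\[
\lambda_i^\ell=\frac{\mathcal L_{\ell i}^+-\mathcal L_{\ell i}^-}{\mathcal L_{\ell i}^++\mathcal L_{\ell i}^-}\in(-1,1),\qquad\lambda_i^0=0.
\]
These variables are measurable with respect to the $\sigma$-field $\mathcal F_i$ generated by $\Pi$ and $(S_j)_{j\neq i}$.

\begin{lemma}\label{lem:leak}
For all $i$ and $\ell$, we have $\|\lambda_i^\ell\|_{L^2}\leq\rho_\ell$.
\end{lemma}

\begin{proof}
Condition on all the copies $S$. Let $P$ be the density of $\Pi$, and let $P'$ be its density after $S_i^\ell$ is flipped. Then $|\lambda_i^\ell|=|P-P'|/(P+P')$, so
\[
E\{(\lambda_i^\ell)^2\mid S\}\leq\int\frac{(P-P')^2}{P+P'}\leq2\int(\sqrt P-\sqrt{P'})^2\leq2\,\mathrm{KL}(P\|P').
\]
We apply the chain rule, to which only draws at level $\ell$ contribute. The law of $b$ is an exponential family with sufficient statistic $b$ and natural parameter $Lx/\theta$. The flip changes this parameter by at most $\Delta$. At any intermediate parameter, the variance of $b$ is at most $e^{2\Delta}$ times the original probability that $b\neq0$. The divergence for one draw is thus at most $2\Delta^2$ times that probability. For a Gaussian draw it is at most $\Delta^2/2$. Summing over draws gives $\mathrm{KL}(P\|P')\leq2\Delta^2E(T_\ell\mid S)$, and the lemma follows.
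\end{proof}

\begin{lemma}\label{lem:post}
Let $\Gamma_1=\sum_{\ell\leq L}\rho_\ell$, $\Gamma_2=\sum_{\ell>L}\rho_\ell$ and $\Gamma=\Gamma_1+\Gamma_2$. Put $\beta_1=3\epsilon r$, $\beta_{L+1}=4\epsilon^2r^2\Gamma_1$, and $\beta_\ell=0$ otherwise. Then
\begin{align}
(E\|M^\ell\|_1^2)^{1/2}&\leq4\rho_\ell+4\rho_{\ell-1}+\beta_\ell,\label{eq:M}\\
E\|E(S^K\mid\Pi)-\epsilon g\|_1&\leq4\rho_K+2\epsilon^2D\Gamma+4\epsilon^3r^2\Gamma\Gamma_2.\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
Fix a unit $i$, and write $g,h,\lambda_\ell$ for $g_i,h_i,\lambda_i^\ell$. The marginal law of $S_i$ is $2^{-K}f(x)$, where
\[
f(x)=1+\epsilon g\sum_\ell x_\ell+\epsilon^2h\sum_{\ell<\ell',\ \ell'>L}x_\ell x_{\ell'}.
\]
This polynomial is multilinear and takes values in $[1/2,3/2]$ on $[-1,1]^K$. By Bayes' rule and independence across units, the law of $S_i$ given $\mathcal F_i$ is
\[
\frac{f(x)}{f(\lambda)}\prod_\ell\frac{1+\lambda_\ell x_\ell}2.
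\]
Write $f=f|_{x_\ell=0}+x_\ell\partial_\ell f$ and use $x_\ell^2=1$. This gives
\begin{equation}\label{eq:bayes}
\left|E(S_i^\ell\mid\mathcal F_i)-\frac{\partial_\ell f(\lambda)}{f(\lambda)}\right|=|\lambda_\ell|\frac{f(\lambda)|_{\lambda_\ell=0}}{f(\lambda)}\leq3|\lambda_\ell|.
\end{equation}
The derivatives are
\[
\partial_\ell f(\lambda)=\epsilon g+\epsilon^2h\sum_{\ell'>L}\lambda_{\ell'}\quad(\ell\leq L),\qquad
\partial_\ell f(\lambda)=\epsilon g+\epsilon^2h\sum_{\ell'\neq\ell}\lambda_{\ell'}\quad(\ell>L).
\]
So $\partial_\ell f-\partial_{\ell-1}f$ vanishes for $2\leq\ell\leq L$. It equals $\epsilon^2h(\sum_{\ell'\leq L}\lambda_{\ell'}-\lambda_{L+1})$ for $\ell=L+1$, and $\epsilon^2h(\lambda_{\ell-1}-\lambda_\ell)$ for $\ell\geq L+2$. Also $|\partial_1f|\leq\epsilon(|g|+|h|/8)$. Hence
\[
|E(S_i^\ell-S_i^{\ell-1}\mid\mathcal F_i)|\leq4|\lambda_\ell|+4|\lambda_{\ell-1}|+\mathbf 1\{\ell=1\}\,\epsilon\Big(2|g|+\frac{|h|}4\Big)+\mathbf 1\{\ell=L+1\}\,2\epsilon^2|h|\sum_{\ell'\leq L}|\lambda_{\ell'}|.
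\]
Conditioning further on $\Pi$ does not increase $L^2$ norms. The averages of $|g_i|$ and $|h_i|$ over units are at most $r$ and $2r^2$. Minkowski's inequality and Lemma~\ref{lem:leak} now give \eqref{eq:M}.

For the last copy, direct calculation shows that
\[
\partial_Kf(\lambda)-\epsilon gf(\lambda)=\epsilon^2(h-g^2)\sum_\ell\lambda_\ell-\epsilon^2h\lambda_K-\epsilon^3gh\sum_{\ell<\ell',\ \ell'>L}\lambda_\ell\lambda_{\ell'}.
\]
Together with \eqref{eq:bayes}, this yields
\[
|E(S_i^K\mid\mathcal F_i)-\epsilon g|\leq4|\lambda_K|+2\epsilon^2|h-g^2|\sum_\ell|\lambda_\ell|+2\epsilon^3|h|\sum_\ell|\lambda_\ell|\sum_{\ell'>L}|\lambda_{\ell'}|.
\]
Take expectations, apply Cauchy--Schwarz and Lemma~\ref{lem:leak}, and average over units. Jensen's inequality then gives \eqref{eq:top}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\gamma=4K^{3/2}/(n\theta^2)\leq1/8$. For each learning level, \eqref{eq:updates} and \eqref{eq:M} give
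\[
\rho_\ell\leq\frac\gamma2\big(4\rho_\ell+4\rho_{\ell-1}+\beta_\ell+7n^{-3}\big).
\]
Since $\rho_\ell$ is finite, we may rearrange to obtain
\begin{equation}\label{eq:rec}
\rho_\ell\leq\rho_{\ell-1}/2+\gamma\beta_\ell+n^{-3}.
\end{equation}
In either mode, $\rho_1\leq3K\rho+n^{-3}$ and $\rho\leq1/(n\theta^2)\leq1/(36K^2)$. Iterating \eqref{eq:rec} over levels $2,\ldots,L$, and using $2^{-L}\leq n^{-3}$, gives
\[
\Gamma_1\lesssim K(\rho+n^{-3}),\qquad\rho_L\lesssim n^{-3}.
\]
Next, $\gamma\beta_{L+1}\leq r^2\Gamma_1/(n\theta^2)$. Iterating \eqref{eq:rec} over levels $L+1,\ldots,K$ therefore gives
\[
\Gamma_2\lesssim K\Big(\frac{r^2\rho}{n\theta^2}+n^{-3}\Big),\qquad\rho_K\lesssim n^{-3}.
\]
Substituting these bounds and $\epsilon=1/(4K)$ into \eqref{eq:top}, we find
\begin{equation}\label{eq:bias}
E\|E(S^K/\epsilon\mid\Pi)-g\|_1\lesssim Kn^{-3}+D\rho+\frac{r^4\rho^2}{n\theta^2}.
\end{equation}

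Let $q^*$ be the query in the first round with the largest error. Let $b^*\in\{-1,1\}$ be the sign of $a_K/\epsilon-\ip g{q^*}$ in that round, taking $b^*=1$ if the difference is zero or the algorithm had halted. Since $g$ is fixed, both are functions of $\Pi$. Clipping cannot increase the error, so Lemma~\ref{lem:updates} gives
\[
\max_t|\hat g_t-\ip g{q_t}|\leq\frac{(4K+1)\theta}\epsilon+b^*\ip{S^K/\epsilon-g}{q^*}+(4K+3)\mathbf 1_{\mathcal G^c}.
\]
By conditioning on $\Pi$, the expectation of the middle term is at most the left side of \eqref{eq:bias}. As $Kn^{-3}\leq\theta$, this proves \eqref{eq:prop}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper}, Corollary~\ref{cor}, and the upper bound in Theorem~\ref{thm:het}}

\begin{lemma}\label{lem:dr}
Let $\delta_z=\mu_z-\hat\mu_z$. Under Assumptions~\ref{ass:bounded} and~\ref{ass:rates}, $\|g\|_2\leq r$ and
\begin{equation}\label{eq:dr}
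\frac{n_{A_t}}n|\hat\tau_t-\tau_{A_t}|\leq\frac2\eta\Big(|\hat g_t-\ip g{q_t}|+\|\hat e-e\|_2\max_z\|\delta_z\|_2\Big).
\end{equation}
If Assumption~\ref{ass:var} also holds and $Q_i$ is given by \eqref{eq:Q}, then $\|h-g^2\|_1\leq s+rr_e$.
\end{lemma}

\begin{proof}
Put $\nu_1=e/\hat e$ and $\nu_0=(1-e)/(1-\hat e)$. Then $0\leq\nu_z\leq1/\eta$ and $|\nu_z-1|\leq|\hat e-e|/\eta$. We have $g=(\eta/2)(\nu_1\delta_1-\nu_0\delta_0)$, so $\|g\|_2\leq\max_z\|\delta_z\|_2$. Also
\[
2g/\eta-(\delta_1-\delta_0)=(\nu_1-1)\delta_1-(\nu_0-1)\delta_0,
\]
and \eqref{eq:dr} follows by Cauchy--Schwarz. Finally,
\[
h-g^2=\frac{\eta^2}4\Big\{\sum_z\nu_z(1-\nu_z)\delta_z^2+\sum_z\nu_z(\sigma_z^2-\hat\sigma_z^2)+2\nu_0\nu_1\delta_0\delta_1\Big\}.
\]
Since $\delta_z^2\leq2|\delta_z|$, the first sum contributes at most $rr_e$ to the norm. The other terms contribute at most $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
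Apply Proposition~\ref{prop} with $h=0$ and $D=r^2$. The choice of mode gives $\rho=\min(\sqrt m,r/\theta)/(n\theta)$. Because $\theta$ exceeds the last term of \eqref{eq:omega}, we have $r^2\rho\leq\theta$, and hence $r^4\rho^2/(n\theta^2)\leq1/n$. The right side of \eqref{eq:prop} is thus $O(K^3\omega)$. Now use \eqref{eq:dr}, followed by Markov's inequality for the bound on $H^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Condition on the fits and covariates. Apply Proposition~\ref{prop} with $r=\|g\|_2$ and $D=r^2$. Since $\rho\leq r$, the right side of \eqref{eq:prop} is $O(K^3n^{-1/2}+r^3)$. By Markov's inequality, the empirical norm of each nuisance error is $O_P(1)$ times its population norm. So by \eqref{eq:dr}, the conditional expectation of $\max_t(n_{A_t}/n)|\hat\tau_t-\tau_{A_t}|$ is $O_P(K^3n^{-1/2})$. The conditional probability of noncoverage is then $O_P(1/K)$. It is bounded by one, so its expectation tends to zero.
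\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:het}]
By Lemma~\ref{lem:dr}, the stated choice of $Q_i$ allows $D=\min(s+rr_e,r^2)\leq\kappa+rr_e$. Again $\rho=\min(\sqrt m,r/\theta)/(n\theta)\leq1$. Because $\theta$ exceeds the third term of \eqref{eq:omegahet}, we have $\kappa\rho\leq\theta$. Because it exceeds the fourth, we have $r^4\rho^2/(n\theta^2)\leq\theta$. The right side of \eqref{eq:prop} is thus $O(K^3\omega_{\rm het})$, and we conclude as for Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:het}}

All instances below have $\hat e_i=1/2$, $\hat\mu_{zi}=0$ and $\hat\sigma_{zi}^2=1/2$. Unless we say otherwise, $e_i=1/2$ and $Y_i(0)\sim F_{0,0}$. Here $F_{p,v}$ is the law on $\{-1,0,1\}$ with mean $p$ and variance $1/2+v$:
\[
F_{p,v}(\pm1)=\tfrac12\big(\tfrac12+v+p^2\pm p\big),\qquad F_{p,v}(0)=\tfrac12-v-p^2.
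\]
We use only $|p|\leq1/4$ and $0\leq v\leq1/16$. In this range all three probabilities exceed $1/8$, so the scores in $p$ and $v$ are bounded by an absolute constant.

The expansion $F_{p+\xi,0}=F_{p,0}+\xi\,\partial_pF_{p,v}+\xi^2\partial_vF_{p,v}$ is exact. If $\xi$ has mean zero, variance $v$ and third moment $\zeta$, it follows that
\begin{equation}\label{eq:tweedie}
EF_{p+\xi,0}=F_{p,v},\qquad E(\xi F_{p+\xi,0})=v\,\partial_pF_{p,v}+\zeta\,\partial_vF_{p,v}.
\end{equation}
Dividing the second identity by the first expresses the posterior mean of $\xi$ through the two scores, much as in Tweedie's formula \citep{efron}. The third moment affects this posterior mean, but it does not affect the law of the data.

We need two lemmas. The first shows that accurate answers reveal block averages. The second shows that accurate estimates of block parameters have errors correlated with the scores. We write $O_{L^2}(a)$ for a random variable with $L^2$ norm at most $Ca$.

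\begin{lemma}\label{lem:recon}
Let $T$ be a power of two, let $B_1,\ldots,B_T$ partition the units into equal blocks, and let $\varsigma\in\{-1,1\}^n$. Let $y_j$ be the average of $\varsigma_i\tau_i$ over $B_j$. Using $T+1$ sets of size at least $n/2$, the analyst can compute $\hat y_1,\ldots,\hat y_T$ such that
\[
\frac1T\sum_j(\hat y_j-y_j)^2\leq9H^2T
\]
whenever all the answers have error at most $H$. In particular, two rounds determine $\ip\varsigma\tau$ to within $3H$.
\end{lemma}

\begin{proof}
For any sign vector $\varsigma'$, let $A$ be the set where it takes its majority sign. Then $\ip{\varsigma'}\tau=\pm\{2(n_A/n)\tau_A-\tau_{\{1,\ldots,n\}}\}$. After one query of the full sample, one more query therefore gives $\ip{\varsigma'}\tau$ to within $3H$. Multiply $\varsigma$ blockwise by each row of a $T\times T$ Hadamard matrix $\mathsf M$. This gives every entry of $\mathsf My/T$ to within $3H$. Multiplication by $\mathsf M^\top$ recovers $y$ and scales squared Euclidean errors by $T$.
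\end{proof}

\begin{lemma}\label{lem:score}
Let $\chi_1,\ldots,\chi_T$ be i.i.d.\ with density $\psi(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and let $V$ be independent of them. Partition the units into blocks $B_1,\ldots,B_T$ of size $N$, and fix $w>0$. Suppose that, given $(\chi,V)$, the $W_i$ are independent and take finitely many values. For $i\in B_j$, suppose that the mass function of $W_i$ depends on $\chi$ only through $w\chi_j$, and is positive and smooth in that parameter, with score $U_i$ bounded by an absolute constant.

Let $\hat\chi_j\in[-1,1]$ be functions of $(W,V)$, and put $\Upsilon_j=(\hat\chi_j-\chi_j)\psi'(\chi_j)/\psi(\chi_j)$. Then, for any fixed set $\mathcal J$ of $J$ blocks,
\begin{equation}\label{eq:score}
w\sum_{j\in\mathcal J}(\hat\chi_j-\chi_j)\sum_{i\in B_j}U_i=J-\sum_{j\in\mathcal J}\Upsilon_j+O_{L^2}\Big(\sqrt{J(1+Nw^2)}\Big).
\end{equation}
Moreover, $T^{-1}\sum_j|\Upsilon_j|\leq O_{L^2}(1)\,\{T^{-1}\sum_j(\hat\chi_j-\chi_j)^2\}^{1/2}$.
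\end{lemma}

\begin{proof}
Given $(W,V)$, the $\chi_j$ are independent. The conditional density $\psi_j$ of $\chi_j$ vanishes at $\pm1$ and satisfies $\psi_j'/\psi_j=\psi'/\psi+w\sum_{i\in B_j}U_i$. Integration by parts gives $\int(\hat\chi_j-x)\psi_j'(x)\,dx=1$. The variables $(\hat\chi_j-\chi_j)\psi_j'(\chi_j)/\psi_j(\chi_j)$ are thus conditionally independent, with conditional mean one.

Their unconditional second moments are $O(1+Nw^2)$. Indeed, $|\hat\chi_j-\chi_j|\leq2$, $\int(\psi')^2/\psi=\pi^2$, and the $U_i$ are independent, centered and bounded given $(\chi,V)$. Summing over $\mathcal J$ proves \eqref{eq:score}. The last claim is Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Write $\Omega$ for $\omega$ in Theorem~\ref{thm:lower}, and for $\omega_{\rm het}$ in Theorem~\ref{thm:het}. For Theorem~\ref{thm:lower} put $\kappa=r^2$, so that the third terms of \eqref{eq:omega} and \eqref{eq:omegahet} have the same form. If no constant $c$ works, there is a sequence of problems and procedures that satisfy \eqref{eq:cover} with $H/\Omega\to0$. All limits below are along this sequence, and we pass to subsequences freely.

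\medskip\noindent\emph{Step 1: reductions.}
Suppose first that $\sqrt n\,\Omega$ is bounded, so that $\sqrt nH\to0$. Compare the instances in which every $Y_i(1)$ has law $F_{0,0}$, or every $Y_i(1)$ has law $F_{3H,0}$. Both eventually belong to the class. The divergence between their data laws is $O(nH^2)\to0$, yet the answer for the full sample distinguishes them with error probability at most $1/4$ under each. This is impossible. So we may assume $\sqrt n\,\Omega\to\infty$.

We may also assume that $n$ is a power of two. Indeed, let $n'\in(n/2,n]$ be one. Give the other $n-n'$ units the law $F_{0,0}$ in both arms, and retain them in every round. Rescaling the answers yields a procedure for $n'$ units with half-width $4H$, and $\Omega$ changes by a bounded factor.

Put $\theta=\{\Omega\max(H,n^{-1/2})\}^{1/2}$. Then
\begin{equation}\label{eq:scales}
H=o(\theta),\qquad n^{-1/2}=o(\theta),\qquad\theta=o(\Omega).
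\end{equation}
Along a subsequence, the same term of $\Omega$ is always the largest. It is not the first term, and $\theta$ is negligible relative to it.

\medskip\noindent\emph{Step 2: two explanations of one data set.}
In each remaining case we specify a parameter $\vartheta$, possibly random, and two random instances $I$ and $I'$ with effect vectors $\tau$ and $\tau'$. Given $\vartheta$, each instance is generated independently across units, and the two produce the same marginal law for each $W_i$. We couple them by drawing $(\vartheta,W)$ first, and then drawing $I$ and $I'$ independently from their conditional laws given $(\vartheta,W)$. The seeds of the procedure and the analyst are independent of all of these.

Our analyst will use only $\vartheta$, its seed, and the answers. Let $\mathcal A$ be the event that every answer is within $H$ of its target under both $I$ and $I'$. In our constructions, $I$ always belongs to the class, and $I'$ does so with probability at least $0.97$. Applying \eqref{eq:cover} conditionally on $(\vartheta,I)$, and then conditionally on $(\vartheta,I')$, gives $\pr(\mathcal A)\geq0.47$.

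On $\mathcal A$, any sign vector $\varsigma$ submitted as in Lemma~\ref{lem:recon} satisfies
\begin{equation}\label{eq:contra}
|\ip\varsigma{\tau-\tau'}|\leq6H=o(\theta).
\end{equation}
In each case we will contradict this. We say that $X=o_P(1)$ on $\mathcal A$ if $X\mathbf 1_{\mathcal A}\to0$ in probability.

\medskip\noindent\emph{Step 3: the term $rr_e$.}
Under $I$, draw uniform signs $x_i$, and let $e_i=1/2+r_ex_i/4$ and $Y_i(1)\sim F_{rx_i/4,0}$. Under $I'$, draw signs with $\pr(x_i'=\pm1)=1/2\pm r_e/4$, and let $e_i=1/2$ and $Y_i(1)\sim F_{rx_i'/4,0}$. In both cases
\[
\pr(Z_i=1,Y_i=y)=\tfrac12\sum_\pm\big(\tfrac12\pm\tfrac{r_e}4\big)F_{\pm r/4,0}(y),\qquad\pr(Z_i=0,Y_i=y)=\tfrac12F_{0,0}(y).
\]
The full-sample effects differ by $rr_e/8+O_P(n^{-1/2})$. If $rr_e$ is the largest term of $\Omega$, this contradicts \eqref{eq:contra}.

\medskip\noindent\emph{Step 4: instances for the adaptive terms.}
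Let $T_0=\min(m,r^2/\theta^2)$. By \eqref{eq:scales}, if the third term of $\Omega$ is the largest then $\kappa\sqrt{T_0}/(n\theta^2)\to\infty$. If the fourth is the largest then $r^4T_0/(n^3\theta^5)\to\infty$. In both cases $T_0\to\infty$. Let $T$ be the largest power of two not exceeding $T_0/64$, so that $T\leq n$, and put
\[
N=\frac nT,\qquad w=\theta\sqrt T\leq\frac r8,\qquad\rho=\frac1{Nw}=\frac{\sqrt T}{n\theta}.
\]
Then $Nw^2=n\theta^2\to\infty$, and the two cases give, respectively,
\begin{equation}\label{eq:cases}
\frac{\kappa\rho}\theta\to\infty,\qquad\frac{r^4\rho^2}{n\theta^3}\to\infty.
\end{equation}

Split the units into $T$ blocks of size $N$. Draw $\chi_1,\ldots,\chi_T$ independently from $\psi$, and set $p_i=w\chi_j$ on block $B_j$. Given numbers $v_i$ specified below, let $\xi_i=\pm\sqrt{v_i}$ with independent uniform signs. We use three constructions.

\begin{enumerate}
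\item[(a)] \emph{Third term, Theorem~\ref{thm:lower}.} Let $v_i=\kappa/64$ and $\vartheta=\chi$. Under $I$, take $\mu_{1i}=(p_i+\xi_i)/2$ and $\mu_{0i}=-(p_i+\xi_i)/2$. Under $I'$, take $\mu_{1i}=(p_i+\xi_i')/2$ and $\mu_{0i}=(-p_i+\xi_i')/2$, where $\xi_i'$ has the same law as $\xi_i$. In both, $Y_i(z)\sim F_{\mu_{zi},0}$. The common marginal laws of the treated and control outcomes are $F_{p_i/2,v_i/4}$ and $F_{-p_i/2,v_i/4}$.

\item[(b)] \emph{Third term, Theorem~\ref{thm:het}.} Let $v_i=\kappa/64$ and $\vartheta=\chi$. Under $I$, take $Y_i(1)\sim F_{p_i+\xi_i,0}$. Under $I'$, take $Y_i(1)\sim F_{p_i,v_i}$. The variance model errs by $v_i\leq s$ under $I'$.

\item[(c)] \emph{Fourth term, Theorem~\ref{thm:het}.} Let $v_0=r^2/400$, and let $T'$ be the largest power of two not exceeding $(v_0\rho/\theta)^2=v_0^2T/(n\theta^2)^2$. Then $T'\leq T$, and \eqref{eq:cases} gives
\begin{equation}\label{eq:Tprime}
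T'/(n\theta)\to\infty.
\end{equation}
Merge the blocks into $T'$ groups of equal size. Draw $\chi_1',\ldots,\chi_{T'}'$ independently from $\psi$, set $v_i=v_0(2+\chi_k')$ on group $k$, and let $\vartheta=(\chi,\chi')$. Under $I$, take $Y_i(1)\sim F_{p_i+\xi_i,0}$. Under $I'$, take $Y_i(1)\sim F_{p_i+\xi_i',0}$, where $\xi_i'$ has mean zero and takes the values $1/8$ and $-8v_i$. It has variance $v_i$ and third moment $\zeta_i=v_i(1/8-8v_i)\geq v_0/16$.
\end{enumerate}

By \eqref{eq:tweedie}, the marginal laws under $I$ and $I'$ agree in each construction. All instances belong to the required class, except possibly $I'$ in (c). That instance belongs to it whenever $\|\xi'\|_2\leq r/2$, which by Markov's inequality fails with probability at most $12v_0/r^2=0.03$.

Let $U_i$ be the score of the marginal law of $W_i$ with respect to $p_i$. In all three constructions, \eqref{eq:tweedie} gives
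\begin{equation}\label{eq:xi}
\tau_i=p_i+\xi_i,\qquad E(\xi_i\mid\vartheta,W)=v_iU_i.
\end{equation}
For (a), apply \eqref{eq:tweedie} to $\xi_i/2$ in the treated arm and to $-\xi_i/2$ in the control arm. For (b) and (c), both sides of the second identity vanish when $Z_i=0$.

\medskip\noindent\emph{Step 5: selecting on the residuals.}
The analyst applies Lemma~\ref{lem:recon} to the blocks with $\varsigma\equiv1$, and sets $\hat\chi_j=\clip(\hat y_j/w)$. Under $I$, the target $y_j$ is $w\chi_j+O_{L^2}(N^{-1/2})$. Since $H\sqrt T=o(w)$ and $N^{-1/2}=o(w)$,
\[
\frac1T\sum_j(\hat\chi_j-\chi_j)^2=o_P(1)\quad\text{on }\mathcal A.
\]
These queries do not depend on $\vartheta$. So Lemma~\ref{lem:score} applies, with $V$ consisting of the procedure's seed and, in (c), $\chi'$. In particular $T^{-1}\sum_j|\Upsilon_j|=o_P(1)$ on $\mathcal A$.

The analyst next draws independent signs $\varsigma_i$, with mean $(\hat\chi_j-\chi_j)/2$ for $i\in B_j$. Condition on $\vartheta$, $W$ and the procedure's seed. The products $\varsigma_i\xi_i$ are then independent and bounded by one, and by \eqref{eq:xi} their means are $v_i(\hat\chi_j-\chi_j)U_i/2$. Let $\mathcal J$ be a fixed set of $J$ blocks on which the construction gives $v_i$ a common value $v$. Using \eqref{eq:score} and $Nw^2\geq1$, we obtain
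\begin{equation}\label{eq:key}
\frac1{JN}\sum_{j\in\mathcal J}\sum_{i\in B_j}\varsigma_i\xi_i=\frac{v\rho}2\Big(1-\frac1J\sum_{j\in\mathcal J}\Upsilon_j\Big)+O_{L^2}\big((JN)^{-1/2}\big).
\end{equation}

In (a) and (b), we have $\tau-\tau'=\xi$, and the analyst now submits $\varsigma$. Taking all the blocks in \eqref{eq:key} gives
\[
\ip\varsigma{\tau-\tau'}=\frac{\kappa\rho}{128}\{1+o_P(1)\}+O_P(n^{-1/2})\quad\text{on }\mathcal A.
\]
By \eqref{eq:cases}, this contradicts \eqref{eq:contra}. The analyst has used $T+3\leq m$ rounds. This completes the proof of Theorem~\ref{thm:lower}, and only construction (c) remains.

\medskip\noindent\emph{Step 6: selecting on the squared residuals.}
In (c), the analyst continues by applying Lemma~\ref{lem:recon} to the $T'$ groups, with the signs $\varsigma$ from Step 5. From the estimate for group $k$ it subtracts the known average of $\varsigma_ip_i$ over that group, obtaining $\tilde y_k$. It then sets
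\[
\hat\chi_k'=\clip\Big(\frac{2\tilde y_k}{v_0\rho}-2\Big).
\]
On $\mathcal A$, the numbers $\tilde y_k$ estimate the group averages of $\varsigma_i\xi_i$ with root mean squared error at most $3H\sqrt{T'}$. By \eqref{eq:key}, the average for group $k$ is
\[
\frac{v_0\rho}2(2+\chi_k')(1-\bar\Upsilon_k)+O_{L^2}\big(\sqrt{T'/n}\big),
\]
where $\bar\Upsilon_k$ is the mean of $\Upsilon_j$ over the group. Since $\theta\sqrt{T'}\leq v_0\rho$, both $H\sqrt{T'}$ and $\sqrt{T'/n}$ are $o(v_0\rho)$. The average of $|\bar\Upsilon_k|$ is $o_P(1)$ on $\mathcal A$. Hence the average of $|\hat\chi_k'-\chi_k'|$ is $o_P(1)$ on $\mathcal A$. These differences are bounded by two, so the same holds for the average of their squares.

The analyst has not yet used $\chi'$. Thus $\hat\chi'$ is a function of $W$ and of a variable $V'$ independent of $\chi'$, consisting of $\chi$, the procedure's seed, and the randomness used to draw $\varsigma$. We may therefore apply Lemma~\ref{lem:score} a second time, to the groups, with width $v_0$ and with the score $U_i'$ of $W_i$ with respect to $v_i$. Its remainder is $O_{L^2}(\sqrt{T'+nv_0^2})$, so
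\begin{equation}\label{eq:second}
v_0\sum_k(\hat\chi_k'-\chi_k')\sum_{i\in\text{group }k}U_i'=T'\{1+o_P(1)\}+O_P(\sqrt n)\quad\text{on }\mathcal A.
\end{equation}

Finally, the analyst draws and submits fresh independent signs $\varsigma_i'$, with mean $v_0(\hat\chi_k'-\chi_k')/(32\zeta_i)$ for $i$ in group $k$. This mean lies in $[-1,1]$ because $\zeta_i\geq v_0/16$. The variables $\xi_i$ and $\xi_i'$ have equal variances, and third moments $0$ and $\zeta_i$. So \eqref{eq:tweedie} gives
\[
E(\tau_i'-\tau_i\mid\vartheta,W)=\zeta_iU_i'.
\]
Given $(\vartheta,W,V')$, the products $\varsigma_i'(\tau_i'-\tau_i)$ are independent and bounded. Combining their conditional means with \eqref{eq:second} yields
\[
\ip{\varsigma'}{\tau'-\tau}=\frac{T'}{32n}\{1+o_P(1)\}+O_P(n^{-1/2})\quad\text{on }\mathcal A.
\]
By \eqref{eq:Tprime}, this contradicts \eqref{eq:contra}. The analyst has used $T+T'+4\leq m$ rounds.

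Every instance used for Theorem~\ref{thm:het} has $\hat\mu_0=\mu_0$, which proves its last assertion.
\end{proof}

\end{document}
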